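# Connectivity of the optimal basis in homogeneous pure-supply networks with random discounted costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bases of an infinite pure-supply network flow problem are spanning trees whose nodes may be joined only at infinity. We ask whether the optimal basis uses this freedom. We answer the question for networks generated by finitely many actions in a group, with subexponential stage growth, unit supplies, and discounted i.i.d. costs of bounded support and bounded density. For every discount factor in $(0,1)$, the optimal tree is almost surely finitely connected if the stage sizes grow at most quadratically, and has infinitely many components otherwise. In the first case, any finite change of costs is repaired by finitely many pivots on finite cycles. In the second, changing one cost can alter infinitely many flows. On the $D$-dimensional orthant we find sharp orders. For $D\ge4$, the expected number of components meeting stage $n$ has order $n^{D-3}$. The probability that an arc closes a cycle longer than $n$ has order $n^{-1/2}$ for $D=2$ and $1/\log n$ for $D=3$.

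**Keywords:** network simplex method, infinite networks, shortest path trees, coalescence, growth of groups

**AMS subject classifications:** 90C35, 90C39, 60K35

## 1 Introduction

Ryan, Smith and Epelman [17] solve infinite pure-supply network flow problems by pivoting between spanning in-trees rooted at infinity. Such a tree can consist of many components that meet only at infinity. An arc between two components closes an infinite cycle, so its reduced cost is an infinite series and its pivot changes infinitely many flows. These cycles are the obstacle to finite implementation identified in [17].

Work on infinite-dimensional simplex methods [8, 17, 18, 19] concerns convergence to an optimum. We ask what the optimal basis looks like: *for typical costs, how many components does it have?* In the dynamic programming application of [17], this is the number of distinct long-run optimal trajectories.

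We study homogeneous networks, in which the states form a group and the same actions are available everywhere. Supplies are one, and costs are discounted i.i.d. variables with bounded support and bounded density. As in [17], stage sizes grow subexponentially. The answer turns out to depend on that growth alone. There is almost surely one component if stage $k$ has $O(k^2)$ nodes, and there are infinitely many otherwise (Theorem 4.4). The discount factor and the cost distribution play no role. On the orthant we also determine the order of the number of components and the tail of the cycle lengths (Theorems 5.2 and 5.3).

The closest earlier results concern drainage networks, where each point links to a nearest point ahead of it. These form one tree in dimensions two and three and infinitely many in higher dimensions [6, 7, 16]. Pemantle's theorem on uniform spanning forests [15] is of the same kind. From the drainage literature we take the strategy of renewing two paths together and comparing them with independent walks. The difference here is that each arc of the tree solves an optimization problem over the whole future. Also, our networks need not be lattices. Values of lattice dynamic programs with random payoffs are studied in [9]. For coalescence of undiscounted shortest paths see [1, 12]; our arguments need discounting and say nothing about that case.

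Our main tool is the set of nodes that forward dynamic programming cannot yet rule out. This set depends only on past costs, it contains the current node of the optimal path, and discounting keeps it small. The estimate behind the last fact is in the spirit of the isolation lemma [14]. Renewal with a conditioned future follows [21], the use of auxiliary coins follows [3], and the pairing argument in Section 5 adapts [2].

Section 2 sets up the model, and Section 3 constructs the renewals. Section 4 proves the dichotomy and applies it to the simplex method. Section 5 treats the orthant, and Section 6 concludes.

## 2 Homogeneous pure-supply networks

Throughout, $C$ and $c$ are positive constants that depend only on the model and may change from line to line. We write $\asymp$ for equality up to such constants.

### 2.1 Graph structure

Let $\Gamma$ be a group with identity $o$, generated by a finite set $\Sigma$ of *actions*. Let $s:\Gamma\to\mathbb Z$ be a homomorphism with $s(\sigma)=1$ for all $\sigma\in\Sigma$, and let $H$ be its kernel. The *stages* are $S_0=\{o\}$ and $S_k=\Sigma^k$. The network has node set $\mathcal N=\bigcup_kS_k$ and arcs $(x,x\sigma)$ for $x\in\mathcal N$, $\sigma\in\Sigma$. Fix an action $a\in\Sigma$. Since $S_ka\subseteq S_{k+1}$, stage sizes are nondecreasing.

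The *orthant* has $\Gamma=\mathbb Z^D$ and the unit vectors as actions. A dynamic program whose states form a group, and whose actions multiply the state by elements of a finite set, fits the model once time is added as a coordinate.

**Assumption 1.** $|S_k|^{1/k}\to1$.

The next lemma is the classical Ore property.

**Lemma 2.1.** Every $z\in H$ can be written as $w_1w_2^{-1}$ and as $w_3^{-1}w_4$, where $w_i\in\mathcal N$, $s(w_1)=s(w_2)$ and $s(w_3)=s(w_4)$.

*Proof.* Let $x\ne y$ lie in $S_k$. The $2^n$ products of $n$ factors from $\{x,y\}$ lie in $S_{kn}$, so two coincide for large $n$. Cancelling their common prefix gives $x\mathcal N\cap y\mathcal N\neq\emptyset$. Padding with powers of $a$ extends this to all $x,y\in\mathcal N$. Hence $\mathcal N^{-1}\mathcal N\subseteq\mathcal N\mathcal N^{-1}$, so $\mathcal N\mathcal N^{-1}$ is a subgroup and equals $\Gamma$. Cancelling suffixes gives $\Gamma=\mathcal N^{-1}\mathcal N$. Applying $s$ shows that the stages agree. □

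For $z\in H$, let $\rho(z)=\min\{m:S_m\cap zS_m\ne\emptyset\}$. This is finite, $\rho(z)=\rho(z^{-1})$, and $\{z:\rho(z)\le m\}=S_mS_m^{-1}$ is a finite set.

**Lemma 2.2.** Exactly one of the following holds.

- **(Q)** $|S_k|=O(k^2)$, and $\Gamma$ has a normal subgroup $A\cong\mathbb Z^{d+1}$ of finite index, with $0\le d\le2$.
- **(C)** $|S_k|\ge ck^3$, and every $f\in\ell_1(\Gamma)$ satisfies
$$\|f\|_2^3\le C\|f\|_1\sum_{\sigma\in\Sigma}\|f-f*\delta_\sigma\|_2^2.\tag{2.1}$$

*Proof.* A finitely generated group either has a finite-index subgroup $\mathbb Z^j$ with $j\le3$, or has at least $cr^4$ elements in every ball of radius $r$. This follows from Gromov's theorem, in the form of [5, 10], and the Bass–Guivarc'h growth formula.

In the first case, take the normal core $A\cong\mathbb Z^{d+1}$. Then $A\cap H\cong\mathbb Z^d$ has finite index in $H$, and word length on it is comparable to the Euclidean norm. The elements of $a^{-k}S_k\subseteq H$ have word length at most $2k$, so $|S_k|=O(k^d)$.

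In the second case, quartic growth implies the Nash inequality (2.1), and also $\sum_\sigma|F\sigma\triangle F|\ge c|F|^{3/4}$ for finite $F$ [4, 22]. For $F_k=S_0\cup\dots\cup S_k$ we have $|F_k\sigma\triangle F_k|\le2|S_{k+1}|$. Thus $|F_{k+1}|-|F_k|=|S_{k+1}|\ge c|F_k|^{3/4}$. This gives $|F_k|\ge ck^4$ and then $|S_k|\ge ck^3$. □

### 2.2 Supplies and costs

**Assumption 2.** Every node has supply $1$. Arc $(x,x\sigma)$ has cost $\beta^{s(x)}\omega(x,\sigma)$, where $\beta\in(0,1)$. The *weights* $\omega(x,\sigma)$ are i.i.d. in $[0,1]$, with a density bounded by $M$.

Assumptions 1 and 2 hold from now on. They make the network a pure-supply network in the sense of [17, Definition 2.4]. Subtracting a constant from all weights changes no comparison between paths, so we take their essential infimum to be $0$. We define weights for all $x\in\Gamma$, which makes their law invariant under left translation. Put $R=1/(1-\beta)$.

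A *ray* is a directed path to infinity. By compactness, each node $x$ has a shortest ray. Write its cost as $\beta^{s(x)}V(x)$, so that $0\le V\le R$. The weights leaving $x$ are independent of the values $V(x\sigma)$. Hence the numbers $\omega(x,\sigma)+\beta V(x\sigma)$ are almost surely distinct, and all shortest rays are unique.

These rays form a spanning in-tree $T^\star$. The cost of an in-tree is the sum of the costs of its rays [17, Lemma 7.1], so $T^\star$ is the unique optimal in-tree. Two nodes lie in the same *component* of $T^\star$ if their shortest rays meet. A nonbasic arc closes a finite cycle exactly when its endpoints lie in the same component.

## 3 Renewal structure

### 3.1 Contenders

A *sweep* starts from a finite set $X_0\subseteq H$ whose nodes carry initial costs in $[0,R]$, the least being $0$. The sweep *from $u$* has $X_0=\{u\}$. Sweeps from later stages are defined by translation and rescaling.

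For $x\in X_0S_t$, let $f_t(x)$ be the least total cost of reaching $x$. Define the *excess* and the set of *contenders* by
$$e_t(x)=\beta^{-t}\big(f_t(x)-\min f_t\big),\qquad X_t=\{x:e_t(x)\le R\}.$$
The *profile* at stage $t$ is $X_t$ together with the excesses of its nodes. The *leader* is the node of excess zero, almost surely unique for $t\ge1$. The *gap* is the least excess of any other node, or $\infty$ if there is none.

**Lemma 3.1.** (i) A cheapest path to a node of $X_{t+k}$ passes through $X_t$. Hence the profile at stage $t+1$ is determined by the profile at stage $t$ and the weights leaving $X_t$.

(ii) For the sweep from $u$, the shortest ray of $u$ visits the unique minimizer of $e_t+V$ on $X_t$. Hence two nodes whose sweeps ever have the same profile lie in the same component.

*Proof.* (i) We have $\min f_{t+k}\le\min f_t+R(\beta^t-\beta^{t+k})$. A path through a non-contender at stage $t$ therefore exceeds $\min f_{t+k}$ by more than $R\beta^{t+k}$.

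(ii) The best ray through $x$ costs $\min f_t+\beta^t(e_t(x)+V(x))$, and $0\le V\le R$. □

We run two sweeps at once, with contender sets $X_t$ and $X_t'$, and put $N_t=|X_t|+|X_t'|$. Normally they use the same weights. In the *free model* they use independent copies. The results of Sections 3.1 and 3.2 hold in both models.

We also toss one independent fair coin per stage. Let $\mathcal F_t$ be generated by the coins of stages before $t$ and the weights leaving those stages.

**Lemma 3.2.** There is $\lambda>0$ such that the following holds for all sufficiently large $K$. If $t_0$ is a finite stopping time and $t_1$ is the first $t\ge t_0$ with $N_t\le K$, then $\mathbb E[e^{\lambda(t_1-t_0)}\mid\mathcal F_{t_0}]\le N_{t_0}$.

*Proof.* Condition on $\mathcal F_t$. Write $N=N_t$ and $k=\lceil3\log N/\log(1/\beta)\rceil$. For $x\in X_t$, let $F(x)$ be the least cost of reaching stage $t+k$ through $x$.

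Take distinct $x,y\in X_t$ and fix all weights except those leaving $x$. Then $F(y)$ is constant, while $F(x)$ is a minimum of $|\Sigma|$ terms of the form $\beta^t\omega(x,\sigma)+\text{constant}$. Hence
$$\mathbb P\big(|F(x)-F(y)|\le R\beta^{t+k}\mid\mathcal F_t\big)\le2|\Sigma|MR\beta^k\le CN^{-3}.$$
So with probability at least $1-C/N$, no pair in either sweep is this close. In that case all contenders of a sweep at stage $t+k$ descend from one node of stage $t$, and $N_{t+k}\le2|S_k|$. In every case $N_{t+k}\le N|S_k|$. Thus $\mathbb E[N_{t+k}\mid\mathcal F_t]\le C|S_k|$, which is $N^{o(1)}$ by Assumption 1.

Take $\lambda=\frac16\log(1/\beta)$, so that $e^{\lambda k}\le C\sqrt N$. For large $K$ and $N>K$ we obtain $\mathbb E[e^{\lambda k}N_{t+k}\mid\mathcal F_t]\le N$. Repeat such steps from $t_0$ until $N_t\le K$. Along them, $e^{\lambda(t-t_0)}N_t$ is a nonnegative supermartingale, and Fatou's lemma finishes the proof. □

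### 3.2 A renewal procedure

We fix constants in the following order:

1. $\theta>0$ with $\mathbb P(\omega\ge\theta)>0$, and an integer $m_0$ with $\theta\beta^{-m_0}\ge2R$;
2. $K\ge2|S_{m_0}|$, large enough for Lemma 3.2;
3. $\eta\in(0,\theta/2]$ with $K^2|\Sigma|^2M\eta\le1/2$;
4. $\varepsilon>0$ and an integer $L\ge1$ with $R(\varepsilon+\beta^L)<\eta$.

Call $x$ *cheap* if $\omega(xa^j,a)\le\varepsilon$ for $0\le j<L$. This has probability $p>0$. Any two nodes of one stage are both cheap with probability at least $p^2$.

**Lemma 3.3.** Suppose the gap at stage $t$ exceeds $\eta$ and the leader $x$ is cheap. From stage $t+L$ on, the profile equals that of the sweep from $x$. For a sweep from a node, the shortest ray of that node passes through $x$.

*Proof.* A path avoiding $x$ costs more than $\min f_t+\eta\beta^t$, whereas $\min f_{t+L}\le\min f_t+\varepsilon R\beta^t$. The difference exceeds $R\beta^{t+L}$. So the cheapest paths to all contenders at stage $t+L$ pass through $x$. Now apply Lemma 3.1. □

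**Procedure 1** (Finding a renewal). Start at $t=L$ and repeat the following steps.

(i) If $N_t>K$ or the coin of stage $t$ shows tails, increase $t$ by $1$.

(ii) Otherwise, inspect stage $t+1$. If both gaps exceed $\eta$ and both leaders are cheap, stop with $\tau=t+1$. If not, increase $t$ by $L+1$.

**Lemma 3.4.** We have $\mathbb P(\tau>n)\le CN_0e^{-cn}$. Given $\tau$, the two leaders and everything before stage $\tau$, the weights from stage $\tau$ on are i.i.d. conditioned only on the two leaders being cheap.

*Proof.* Whenever the procedure begins an iteration at $t$, it has read no weight of stage $t$ or later. The event that it stops at $\tau=t+1$ with leaders $x,x'$ is the intersection of an event in $\mathcal F_{t+1}$ with $\{x,x'\text{ cheap}\}$. This proves the second assertion.

Suppose an iteration begins with $N_t\le K$. A gap of at most $\eta$ at stage $t+1$ requires two arcs leaving the contenders of one sweep whose values of $e_t+\omega$ differ by at most $\eta$. This has probability at most $K^2|\Sigma|^2M\eta\le1/2$. So the iteration stops the procedure with probability at least $p^2/4$.

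If it does not stop, the next iteration begins with at most $K|S_{L+1}|$ contenders. By Lemma 3.2, the waits between iterations with $N_t\le K$ have bounded conditional exponential moments. For the first wait the bound is $CN_0$. For every $\gamma>0$, therefore,
$$\mathbb P(\tau>n)\le C(1-p^2/4)^{\gamma n}+CN_0\,C^{\gamma n}e^{-\lambda n}.$$
Take $\gamma$ small. □

After a renewal, restart both sweeps from their leaders and repeat the procedure. This gives stages $0=\tau_0<\tau_1<\cdots$ and leaders $W_n,W_n'$. For sweeps from nodes, $W_0,W_0'$ are the starting nodes, and all these leaders lie on the two shortest rays by Lemma 3.3.

By Lemma 3.4, $Z_n=W_n^{-1}W_n'$, $n\ge1$, is a Markov chain on $H$ with absorbing state $o$. Let $\mathbb P_z$ denote the law for sweeps from $o$ and $z$, conditioned on both nodes being cheap. It governs the process after a renewal with $Z_n=z$. Let $\mathbb P^\circ$ be the corresponding law in the free model. Since the conditioning has probability at least $p^2$, renewal intervals have uniformly exponential tails under these laws.

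To study one sweep, we run two identical copies. Given $t$, let $n$ be the largest index such that $n=0$ or $\tau_n+L\le t$. For a sweep from a node, Lemma 3.3 gives
$$X_t\subseteq W_nS_{t-\tau_n},\qquad\tau_{n+1}-\tau_n>t-\tau_n-L.\tag{3.1}$$
Summing over the possible values of $\tau_n$ shows that $t-\tau_n$ has an exponential tail, uniformly in $t$.

**Lemma 3.5.** Let $w,w'$ be words in $\Sigma$ of equal length $m\ge1$. Suppose the paths from $o$ and $z$ spelled by $a^Lwa^L$ and $a^Lw'a^L$ stay together after any meeting. Then $(W_1,W_1')=(a^Lw,za^Lw')$ with positive probability, both unconditionally and under $\mathbb P_z$. Under $\mathbb P^\circ$ this holds for all $w,w'$. In particular, $\mathbb P_z(Z_1=o)>0$ for every $z\in H$.

*Proof.* Require weight at most $\varepsilon$ on the arcs of the two paths, and at least $\theta$ on all other arcs with the same tails. Require the first heads at or after stage $L$ to occur at stage $L+m-1$. These finitely many requirements are compatible, and they make the starting nodes cheap.

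A path that leaves the prescribed one at stage $j$ costs more than it by at least $(\theta-\varepsilon R)\beta^j>\theta\beta^j/2$. So up to stage $L+m$, the leaders follow the prescribed paths and the gaps exceed $\eta$. Every contender branches off within the last $m_0$ stages, so $N_t\le2|S_{m_0}|\le K$. The procedure thus stops at $L+m$.

For the last assertion, Lemma 2.1 applied to $a^{-L}za^L$ gives words with $a^Lw=za^Lw'$. After the paths first meet, let the second follow the first. □

### 3.3 Comparison with a random walk

Suppose that $\Gamma$ has a normal subgroup $A\cong\mathbb Z^{d+1}$ of finite index, with $d\ge1$. Write $\Lambda=A\cap H\cong\mathbb Z^d$ additively. Since $z$ has word length at most $2\rho(z)$, we have $\rho(z)\ge c|z|$ on $\Lambda$.

Let $J$ be the first $n\ge1$ at which both displacements $W_0^{-1}W_n$ and $W_0'^{-1}W_n'$ lie in $A$. Let $\zeta\in\Lambda$ be the second displacement minus the first, and put $T=\tau_J$. Let $Y$ be the random walk on $\Lambda$ whose steps $(\zeta_n,T_n)$ are i.i.d. with the $\mathbb P^\circ$-law of $(\zeta,T)$. We say $Y$ is *killed* at the first $n$ with $T_{n+1}+L>\rho(Y_n)$.

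**Lemma 3.6.** The steps of $Y$ are symmetric, have full support, and have exponential tails. At $y$, the walk is killed with probability at most $Ce^{-c|y|}$, and at $0$ it is killed surely. For $z\in\Lambda$, the walk from $z$ can be coupled with $\mathbb P_z$ so that, until killed, it is a subsequence of $(Z_n)$. If $A=\Gamma$, then $Y_n=Z_n$ until killing.

*Proof.* Under $\mathbb P^\circ$, the pairs of increments between renewals are i.i.d., and their law is invariant under exchanging the sweeps. So $\zeta$ is symmetric. The index $J$ is the return time of a random walk on the finite group $(\Gamma/A)^2$. Hence $J$, $T$ and $|\zeta|\le CT$ have exponential tails, which gives the killing bound.

Given $y\in\Lambda$, write $y=w^{-1}w'$ by Lemma 2.1. Since $\mathcal N$ maps onto $\Gamma/A$, there is a nonempty word $v$ with $a^Lvw\in A$. Then $a^Lvw'\in A$ as well, and Lemma 3.5 gives $\zeta=y$ with positive probability.

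Before stage $\rho(z)$, the sweeps from $o$ and $z$ read disjoint sets of weights. So $(\zeta,T)$ has the same law under $\mathbb P_z$ and $\mathbb P^\circ$ on the event $T+L\le\rho(z)$. Finally, $Z_J=z+\zeta$ because $A$ is abelian. Iterating gives the coupling. □

## 4 The number of components

### 4.1 Quadratic growth

**Proposition 4.1.** In case (Q), any two shortest rays meet almost surely.

*Proof.* Let $h(z)=\mathbb P_z(Z_n=o\text{ for some }n)$, which is positive by Lemma 3.5. We show that $\inf_Hh>0$. If $d=0$, then $H$ is finite and this is clear. Let $d\in\{1,2\}$.

**Claim 1.** $\inf_\Lambda h>0$.

Ignoring killing, $Y$ is recurrent [20]. Let $G(z,y)$ be its expected number of visits to $y$ before hitting $0$. Then $G(z,y)\le G(y,y)$. The latter is the effective resistance between $0$ and $y$ for the conductances $\mathbb P^\circ(\zeta=x'-x)$ [13, Chapter 2]. Unit steps have positive conductance, so
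$$G(z,y)\le C|y|.\tag{4.1}$$
The probability of being killed before entering the ball $B_r=\{|y|\le r\}$ is therefore at most $\sum_{|y|>r}C|y|e^{-c|y|}$. Fix $r$ making this at most $1/2$. Lemma 3.6 gives $h(z)\ge\frac12\min_{B_r}h$ for all $z\in\Lambda$.

**Claim 2.** $\inf_Hh>0$.

Choose representatives $z_i$ of the finitely many cosets of $\Lambda$ in $H$. Choose nonempty words with $a^Lw_i=z_ia^Lw_i'$. If $z\in z_i\Lambda$, then $(a^Lw_i)^{-1}za^Lw_i'\in\Lambda$, because $\Lambda$ is normal in $\Gamma$. If also $\rho(z)\ge2L+|w_i|$, this pair of displacements has the same positive probability under $\mathbb P_z$ as under $\mathbb P^\circ$. So $h(z)\ge c\inf_\Lambda h$ for all but finitely many $z$, proving the claim.

By Lévy's zero–one law, $h(Z_n)$ converges to the indicator of absorption. Since $h$ is bounded away from zero, absorption is almost sure. Thus rays from any two nodes of one stage meet. For nodes in different stages, first follow the earlier ray to the later stage. □

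### 4.2 Cubic growth

For the sweep from $o$, let $q(x)=\mathbb P(x\in X_{s(x)})$, with $q=0$ off $\mathcal N$.

**Lemma 4.2.** In case (C), $\sum_xq(x)^2<\infty$.

*Proof.* The increments $W_n^{-1}W_{n+1}$, $n\ge1$, are i.i.d. Call their law $\mu$, and put $U=\sum_{n\ge0}\mu^{*n}$. By Lemma 3.5, $\mu$ charges $b=a^{L+1}$ and every $b\sigma$. For a probability vector $f$, applying (2.1) to $f*\delta_b$ gives
$$\|f\|_2^2-\|f*\mu\|_2^2=\tfrac12\sum_{x,y}\mu(x)\mu(y)\|f*\delta_x-f*\delta_y\|_2^2\ge c\|f\|_2^3.$$
Iterating, $\|\mu^{*n}\|_2^2\le Cn^{-2}$. The Cauchy–Schwarz inequality then gives $\sup_x\mu^{*n}(x)\le Cn^{-2}$.

Let $\bar\tau$ be the mean stage increment under $\mu$, and let $x\in S_t$. The indices $n$ with $|n\bar\tau-t|\le t^{2/3}$ contribute at most $Ct^{2/3-2}$ to $U(x)$. The others contribute at most $Ce^{-ct^{1/3}}$, by Bernstein's inequality for the stage increments. Also $\sum_{x\in S_t}U(x)\le1$, since the walk visits a stage at most once. Hence
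$$\|U\|_2^2\le\sum_t\max_{S_t}U\le1+C\sum_{t\ge1}t^{-4/3}<\infty.$$

Let $\mu_1$ be the law of $W_1$. By (3.1), $q\le\varphi+\mu_1*U*\varphi$, where $\varphi(y)=Ce^{-cs(y)}$ on $\mathcal N$ and $\varphi=0$ elsewhere. Assumption 1 makes $\varphi$ summable. Young's inequality now gives $q\in\ell_2$. □

**Proposition 4.3.** In case (C), $T^\star$ almost surely has infinitely many components.

*Proof.* If the rays from $o$ and $z\in H$ meet, their contender sets intersect. By Lemma 3.1(i), the two sweeps read disjoint sets of weights until the first such intersection. Its probability is therefore the same as for independent sweeps. So the rays meet with probability at most
$$\sum_xq(x)q(z^{-1}x)\le\sum_{x:\,s(x)\ge\rho(z)}q(x)^2.$$

Given $j$ and $\gamma>0$, choose $r$ such that this is at most $\gamma/j^2$ whenever $\rho(z)>r$. In a stage with more than $j|S_r|^2$ nodes, we can greedily choose $j$ nodes with $\rho(u^{-1}v)>r$ for each pair. They lie in distinct components with probability at least $1-\gamma$. Let $\gamma\to0$ and then $j\to\infty$. □

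### 4.3 The dichotomy and the simplex method

Lemma 2.2 and Propositions 4.1 and 4.3 together give our main result.

**Theorem 4.4.** Let a homogeneous network satisfy Assumptions 1 and 2, with any $\beta\in(0,1)$. If $|S_k|=O(k^2)$, the optimal in-tree almost surely has one component. Otherwise, it almost surely has infinitely many.

A pivot of [17, Procedure 3] replaces the tree arc leaving a node by another arc leaving that node. Here it is applied to arcs of negative reduced cost.

**Corollary 4.5.** The following hold almost surely.

(i) If $|S_k|=O(k^2)$, then after any change of finitely many arc costs, pivoting from $T^\star$ reaches an optimal tree in finitely many steps. Each step uses a finite cycle.

(ii) Otherwise, infinitely many arcs close infinite cycles in $T^\star$. Lower the cost of one of them by more than its reduced cost. Then the flow of every new optimal in-tree differs from the old flow on infinitely many arcs.

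*Proof.* (i) Let all changed arcs have tails before stage $m$. Arcs with later tails keep their nonnegative reduced costs and never enter. So only finitely many trees can occur. Each agrees with $T^\star$ from stage $m$ on, and thus has one component. Supplies are positive, so every pivot strictly lowers the cost. The last tree is optimal by [17, Theorem 3.6].

(ii) The network is connected, so infinitely many arcs $(i,j)$ join different components. After the change, each shortest ray either is the old ray or uses $(i,j)$ and continues along the old ray of $j$. The ray of $i$ is of the second kind. Every arc on the ray of $j$ therefore keeps its old flow and gains the unit from $i$. □

## 5 Sharp estimates on the orthant

Let $\Gamma=\mathbb Z^D$ with the unit vectors as actions, and put $d=D-1$. We apply Lemma 3.6 with $A=\Gamma$. Let $\kappa$ be the first $n$ with $Z_n=0$.

We use the following standard facts about symmetric irreducible walks with exponential tails [11, 20].

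- If $d\ge3$, then $\mathbb P(Y_n=y)\le Cn^{-d/2}$, and the Green function satisfies $g(z)\asymp(1+|z|)^{2-d}$.
- If $d\le2$, the potential kernel $\alpha$ vanishes at $0$, is harmonic elsewhere, and satisfies $\alpha(z)\asymp\psi(|z|)$. Here $\psi(r)=r$ for $d=1$ and $\psi(r)=\log(1+r)$ for $d=2$.

### 5.1 Counting components

**Lemma 5.1.** Let $D\ge4$.

(i) Nodes $u,v$ of one stage lie in the same component with probability at most $C(1+|u-v|)^{2-d}$.

(ii) Let $r$ be large, and let two sweeps start with $X_0\cup X_0'$ of diameter at most $r$. With probability at least $cr^{2-d}$, they have the same profile by stage $Cr^2$.

*Proof.* We have $g(y-z)\le C(1+|y|)^{d-2}g(z)$. Hence $Y$, started at $z$, is killed with probability at most
$$\sum_yg(y-z)\,Ce^{-c|y|}\le Cg(z).$$
Absorption requires killing, so $\mathbb P_z(\kappa<\infty)\le Cg(z)$. Averaging over the first renewal, whose displacement has an exponential tail, proves (i).

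For (ii), Lemma 3.4 shows that $\tau_1\le r$, and hence $|Z_1|\le Cr$, with probability at least $1/2$. Let $|z|\le Cr$, and let $n$ be a large enough multiple of $r^2$. Then $Y$, started at $z$, hits $0$ within $n$ steps with probability at least
$$\frac{g(z)-Cn^{1-d/2}}{g(0)}\ge\frac{g(z)}{2g(0)}.$$
By the sum above, there is a fixed ball outside which $Y$ is killed with probability at most $g(z)/(4g(0))$. From inside this ball, $Z$ is absorbed in one step with probability at least $c$, by Lemma 3.5. So $\mathbb P_z(\kappa\le n+1)\ge cr^{2-d}$.

These $n+1$ renewals take at most $Cn$ stages, except with probability $Ce^{-cn}$. By Lemma 3.3, the profiles agree $L$ stages after absorption. □

**Theorem 5.2.** On the orthant with $D\ge4$, let $\Phi_n$ be the number of components of $T^\star$ that meet stage $n$. Then $\mathbb E\Phi_n\asymp n^{D-3}$.

*Proof.* Let $Q_n$ count the ordered pairs of nodes of $S_n$ that lie in a common component. Lemma 5.1(i) gives $\mathbb EQ_n\le Cn^{d+2}$. By Cauchy–Schwarz, $\Phi_n\ge|S_n|^2/Q_n$. Jensen's inequality gives $\mathbb E\Phi_n\ge cn^{d-2}$.

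For the upper bound, start a sweep from every node of $H$. Let $\delta_t$ be the expected number of distinct profiles at stage $t$ whose leader is a given node. A profile lies within distance $Ct$ of its starting node. So densities can be computed by counting in large boxes, with negligible boundary error. In particular, $\delta_0=1$ and $\delta_t$ is nonincreasing.

**Claim 1.** $\delta_t\le C/t$.

Let $r=\lceil r_0\delta_t^{-1/d}\rceil$, where $r_0$ is a large constant. By (3.1), profiles of diameter greater than $r$ have density at most $Ce^{-cr}$. Partition stage $t$ into cubes of $r^d$ nodes. In each cube, pair up the remaining profiles whose leaders lie there, leaving at most one unpaired. The pairs have density at least
$$\tfrac12\big(\delta_t-Ce^{-cr}-r^{-d}\big)\ge\delta_t/4.$$

The pairing depends only on $\mathcal F_t$. By Lemma 5.1(ii), each pair merges within $Cr^2$ stages with conditional probability at least $cr^{2-d}$. The pairs are disjoint, so the number of profiles falls by at least the number of merged pairs. Thus $\delta_{t+Cr^2}\le\delta_t(1-cr^{2-d})$, which implies $1/\delta_{t+Cr^2}\ge1/\delta_t+cr^2$. Iterating, and using $r^2\le C/\delta_t$ between the iteration times, proves the claim.

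Next, let $v$ be the mean renewal increment of a single sweep divided by its mean duration. Write $\bar x=x-s(x)v$.

**Claim 2.** Let $n$ be large, $1\le t\le n^2$ and $\Delta\ge n^{3/4}$. Start from a profile of diameter at most $\sqrt n$. The centred position $\bar x$ of the leader changes by more than $\Delta$ over $t$ stages with probability at most $Ct^2/\Delta^4+Ce^{-c\sqrt n}$.

The increments $\bar W_{j+1}-\bar W_j$, $j\ge1$, are i.i.d. and centred, with exponential tails. At most $t$ of them are completed. Doob's $L^4$ inequality bounds the probability that a partial sum exceeds $\Delta/2$ by $Ct^2/\Delta^4$. By Lemma 3.4 and (3.1), the initial and final pieces contribute at most $C\sqrt n$, except with probability $Ce^{-c\sqrt n}$. This proves the claim.

Now translate $S_n$ into $H$ and follow the sweeps from its nodes. Let $m=\lceil\log_2n^2\rceil$ and $\Delta_k=n^{3/4}2^{k/8}$. Choose $\ell_0=Cn$ so that all these sweeps have $|\bar x|\le\ell_0$ at stage $1$. Put $\ell_{k+1}=\ell_k+\Delta_k$, so that $\ell_m\le Cn$.

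Call a profile at stage $2^k$ *inside* if its leader has $|\bar x|\le\ell_k$. By Claim 1, the expected number of inside profiles is at most $Cn^d2^{-k}$. By (3.1), the expected number of our sweeps having diameter greater than $\sqrt n$ at one of these stages is $o(1)$.

Every other sweep is either inside at stage $2^m$, or inside at some stage $2^k$ and not at stage $2^{k+1}$. Different components have different profiles, by Lemma 3.1(ii). Claim 2 therefore gives
$$\mathbb E\Phi_n\le Cn^d2^{-m}+C\sum_{k<m}n^d2^{-k}\frac{4^k}{\Delta_k^4}+o(1)\le Cn^{d-2}+Cn^{d-3}\sum_{k<m}2^{k/2}\le Cn^{d-2}.\qquad\square$$

### 5.2 Lengths of cycles

**Theorem 5.3.** On the orthant, fix an arc. As $n\to\infty$, the probability that it is nonbasic in $T^\star$ and closes a cycle of more than $n$ arcs has order $n^{-1/2}$ if $D=2$, and order $1/\log n$ if $D=3$.

*Proof.* We first estimate the tail of $\kappa$.

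**Claim 1.** For each $\gamma>0$, $\sup_z\mathbb E_z\sum_{n<\kappa}e^{-\gamma|Z_n|}<\infty$.

Divide the chain into attempts. An attempt follows $Y$ until it is killed or enters the ball $B_r$ from Proposition 4.1, and includes the next step. Each attempt ends in absorption with probability at least $c$. By (4.1), each contributes at most $1+\sum_yC|y|e^{-\gamma|y|}$ in expectation. The claim follows.

For $f=\alpha$ or $f=|\cdot|^2$, the coupling and the exponential tails give $|\mathbb E_zf(Z_1)-\mathbb E^\circ f(z+\zeta)|\le Ce^{-c|z|}$. By Claim 1, every bounded stopping time $\nu\le\kappa$ satisfies
$$\mathbb E_z\alpha(Z_\nu)=\alpha(z)+O(1),\qquad\mathbb E_z|Z_\nu|^2=|z|^2+\mathbb E^\circ|\zeta|^2\,\mathbb E_z\nu+O(1),\tag{5.1}$$
with errors uniform in $z$ and $\nu$.

**Claim 2.** We have $\mathbb P_z(\kappa>n)\le C(1+|z|)/\psi(\sqrt n)$. For each sufficiently large fixed $|z|$, we also have $\mathbb P_z(\kappa>n)\ge c/\psi(\sqrt n)$ for large $n$.

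Let $\ell>|z|$ be large. Let $\nu$ be the first time that $Z=0$ or $|Z|\ge\ell$, and put $p_\ell=\mathbb P_z(Z_\nu\ne0)$. Apply (5.1) at $\nu\wedge j$. Jumps beyond radius $2\ell$ contribute at most $Ce^{-c\ell}\,\mathbb E_z(\nu\wedge j)$ to either expectation. Letting $j\to\infty$ in the second identity, and then in the first, gives
$$\mathbb E_z\nu\le C(\ell^2p_\ell+1),\qquad c\,\psi(\ell)p_\ell-C\le\alpha(z)\le C\psi(\ell)p_\ell+C.$$
For the upper bound, take $\ell=\sqrt n$ and use $\mathbb P_z(\kappa>n)\le p_\ell+\mathbb E_z\nu/n$. The bound is trivial when $|z|\ge\sqrt n$.

For the lower bound, fix $z$ large enough that $p_\ell\ge c/\psi(\ell)$. Let $\ell$ be a large multiple of $\sqrt n$. By Kolmogorov's inequality, $Y$ started outside radius $\ell$ stays outside radius $\ell/2$ for $n$ steps with probability at least $3/4$. It is killed there with probability at most $Cne^{-c\ell}$. So $\mathbb P_z(\kappa>n)\ge p_\ell/2$, proving the claim.

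Now start sweeps from two different out-neighbours of a node, and let their rays meet after $m$ steps. Then $\kappa\le m\le\tau_\kappa$, and $\mathbb P(\tau_n>Cn)\le Ce^{-cn}$. The variable $|Z_1|$ has an exponential tail. By Lemma 3.5 it takes arbitrarily large values, since the two paths can be steered apart. Claim 2 gives $\mathbb P(m>n)\asymp1/\psi(\sqrt n)$.

A nonbasic arc closes a cycle of $2+2m$ arcs, where $m$ refers to its head and the head of the tree arc with the same tail. A union bound gives the upper estimate. Conversely, if two out-neighbours have $m>n$, some nonbasic arc with that tail closes a cycle longer than $2n$. Symmetry among the $D$ arcs gives the lower estimate. □

## 6 Conclusion

In homogeneous networks with random discounted costs, stage growth decides whether the optimal basis contains components joined only at infinity. With at most quadratic growth, all its pivot cycles are finite and reoptimization after a finite change takes finitely many pivots. With faster growth, infinite cycles are unavoidable. Even on the two- and three-dimensional orthants, Theorem 5.3 shows that the cycles have infinite expected length.

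Three questions remain open here. We have counted components only on the orthant, and the exponent for other groups, such as the Heisenberg group, is undetermined. Cost distributions with atoms can make the optimal tree nonunique and are not covered. Finally, our proofs use subexponential growth both to create common descendants and to control the contenders, so exponentially growing networks need other arguments.
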